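\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\subsubsection}[1]{\smallskip\noindent{\bf #1. }}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Es}{\mathcal{E}_{*}}
\newcommand{\Ec}{\mathcal{E}_{\mathcal{C}\mathbf{\Lambda}}}
\newcommand{\Eq}{\mathcal{E}_{\hat{\mathcal{Q}}\mathbf{S}}}

\begin{document}

\title{Structured Tensor Approximation from Few Lateral Slices:\\
Sharp Slice-wise Bounds for Basis and Manifold Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the reconstruction of a tensor from $d$ of its $n$ lateral slices, drawn uniformly at random, given a basis prior of dimension $l$ and an interpolation rule. The guarantee of Chae et al.\ for their BMTA algorithm requires $d$ of order $n$ and an initial point near the truth, and its proof assumes that the sample embeds the basis. We modify the algorithm and prove a bound that needs none of these conditions. The bound charges each slice according to its own leverage score $\tau_j$. At sampling rate $p$, the basis mismatch of slice $j$ has weight about $\tau_j(1-p)/p$, and its interpolation error has weight about $(1-p)^{1/\tau_j}$. We show that the constant in the first weight and the exponent in the second are optimal. Earlier bounds for uniform sampling either depend on the largest leverage score or damp the interpolation error only polynomially. For Lipschitz trajectories and the Legendre basis, the expected squared error per slice is at most three times the squared mismatch per slice plus $O(l^2/d^4)$. This remainder is optimal for $l\lesssim d\lesssim l^2$, below the stability threshold of least squares.
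\end{abstract}

\section{Introduction}

Tensors with expensive slices appear in quantum chemistry, where each slice is a Hessian matrix along a reaction path, and in spatiotemporal sensing. In these applications one observes a few whole lateral slices. Low rank alone does not determine an unobserved slice, so reconstruction must use prior knowledge of how the slices evolve.

Chae, Saleem, Bac, Mallikarjun Sharada and Mitra \cite{chae} proposed Basis and Manifold prior Tensor Approximation (BMTA) for this problem. It fits a known basis by least squares, interpolates the sampled slices with a kernel, and fits a Tucker model to both estimates by gradient descent. Their main theorem bounds the error by an optimization term and a weighted combination of the errors of the two estimates. It has three limitations. It requires a number of slices proportional to $n$. It starts in a neighborhood of the unknown factors, whose radius remains in the bound. Finally, its proof assumes that the sample embeds the basis.

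The last difficulty is not specific to BMTA. Relative-error guarantees for least squares under uniform sampling need $d\gtrsim\mu l\log l$, where the coherence $\mu$ is set by the worst slice \cite{dmms,cdl}. Guarantees for tensor completion with subspace information also depend on coherence \cite{ling}. For the Legendre basis on a fine grid, $\mu l$ is of order $l^2$, and least squares needs about that many samples to be stable \cite{cdl,xu}. This cost can be avoided by choosing the sample locations \cite{chenprice,chkifa}, or, up to a fixed accuracy, by assuming analyticity and using polynomial frames \cite{adcock}. Neither is part of the present model.

Two other approaches apply to a uniform sample. Distribution-free regression handles every basis, with an excess error proportional to $l/d$ times the squared size of the responses \cite{fw,tsybakov,mvz}. Using an interpolant as a control variate, as in difference estimation \cite{cassel,ppi}, replaces the responses by the interpolation errors, but the damping remains polynomial. Randomized Kaczmarz methods \cite{sv,nsw,gm} damp the initial error exponentially, and tail averaging makes them tolerate model mismatch \cite{egw}. When they are run on a uniform sample, however, their rate is again set by the worst slice.

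In this paper we obtain exponential damping at a separate rate for each slice. We run a Kaczmarz iteration in which every slice is first represented by its interpolated value and later by actual observations. Slices of low leverage switch early, because a uniform sample contains enough of them to drive a long run. Slices of high leverage switch just before the end. The closest earlier result is the bound for tail-averaged Kaczmarz of Epperly, Goldshlager and Webber \cite[Theorem 2]{egw}, in which all rows share one rate. To our knowledge, the switching scheme and the resulting slice-wise bounds are new.

\begin{itemize}
\item {\bf Guarantees for every basis and sample size.} Theorem~\ref{thm:main} removes the sampling, embedding and initialization conditions of \cite{chae}, together with the error floor due to initialization.
\item {\bf Optimality.} One estimator attains the best possible constant for the basis mismatch and the best possible exponent for the interpolation error, up to factors arbitrarily close to one (Theorems~\ref{thm:main} and~\ref{thm:lower}).
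\item {\bf Rates for the combined priors.} For Lipschitz trajectories, the optimal remainder is of order $l/d^3$ for the worst basis, and of order $l^2/d^4$ for the Legendre basis when $l\lesssim d\lesssim l^2$ (Theorem~\ref{thm:rates}).
\end{itemize}

\section{Preliminaries}

Tensors are written $\mc X$ and matrices $\mb X$. As in \cite{kolda}, $\mb X_{(k)}$ is the mode-$k$ unfolding, $\times_k$ is the mode-$k$ product, and $(\mb A_1,\mb A_2,\mb A_3)\cdot\mc G=\mc G\times_1\mb A_1\times_2\mb A_2\times_3\mb A_3$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural.

\begin{definition}{\bf (Leverage scores)}
Let $\mb S\in\RR^{n\times l}$ have rank $l$. Let $\mb U\in\RR^{n\times l}$, with rows $\mb u_j^\top$, be an orthonormal basis of its column space. The leverage score of slice $j$ is $\tau_j=\|\mb u_j\|^2$, and the coherence is $\mu=(n/l)\max_j\tau_j$. Note that $\sum_j\tau_j=l$.
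\end{definition}

\begin{definition}{\bf (Bernoulli set)}
A Bernoulli set of intensity $\lambda$ contains each $j\in[n]$ independently with probability $1-e^{-\lambda}$.
\end{definition}

\section{Problem Formulation and Optimization}

\subsection{System model}
We use the model of \cite{chae}. The unknown tensor is
\begin{equation}\label{eq:model}
\mc H=(\mb X_1,\mb X_2,\mb X_1)\cdot\mc G\in\RR^{m\times n\times m},
\qquad \mb X_1\in\RR^{m\times r_1},\quad \mb X_2\in\RR^{n\times r_2},
\end{equation}
with $r_1\le m$ and $r_2\le n$. Put $\mb Y=\mb H_{(2)}$. Its $j$th row $\mb y_j^\top$ is the vectorized slice $\mc H(:,j,:)$.

\subsubsection{Lateral slice sampling}
A set $\Omega\subset[n]$ of size $d$ is drawn uniformly without replacement. We observe the tensor $\mc C$ formed by the slices in $\Omega$, that is, the rows $\mb Y_\Omega$.

\subsubsection{Basis prior}
A matrix $\mb S\in\RR^{n\times l}$ of rank $l$ is known. The best coefficients in the basis $\mb U$ and the basis mismatch are
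\[
\mb Z_*=\mb U^\top\mb Y,\qquad \mb B=\mb Y-\mb U\mb Z_*,\qquad\text{so that}\quad \mb U^\top\mb B=\mb 0 .
\]
We denote the rows of $\mb B$ by $\mb b_j^\top$, and the tensor with mode-2 unfolding $\mb B$ by $\Es$. Thus $\|\Es\|_F=\min_{\mc Q}\|\mc H-\mc Q\times_2\mb S\|_F$.

\subsubsection{Manifold prior}
An interpolation rule assigns a matrix $\mb\Lambda_A\in\RR^{n\times|A|}$ to each set $A\subset[n]$. The rule may be arbitrary. Examples are the Gaussian kernel weights of \cite{chae} and copying a nearest sampled slice. Put $\Ec=\mc H-\mc C\times_2\mb\Lambda_\Omega$.

\subsection{Optimization}
Split the budget as $d=d_0+d_1$, with $d_0\ge0$ and $1\le d_1<n$, and define
\begin{equation}\label{eq:x}
p=\frac{d_1}{n},\qquad \lambda=\log\frac1{1-p}\ge p,\qquad x_j=\frac{\lambda}{\tau_j},
\qquad\text{so that}\quad e^{-x_j}=(1-p)^{1/\tau_j}.
\end{equation}
If $\tau_j=0$, we put $x_j=\infty$ and omit slice $j$ from the second stage below.

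Let $\Omega_0$ be a uniform set of size $d_0$. Independently, let $\Gamma$ be a Bernoulli set of intensity $\lambda$, conditioned on $|\Gamma|\le d_1$. By Lemma~\ref{lem:coupling}, sets with this joint law can be generated inside the given $\Omega$. No further slices are measured.

\subsubsection{1. Interpolative pilot}
Compute $\mb F=\mb\Lambda_{\Omega_0}\mb Y_{\Omega_0}$, with $\mb F=\mb0$ if $d_0=0$. Its rows are $\mb f_j^\top$. The interpolation error of slice $j$ is $\mb e_j=\mb y_j-\mb f_j$.

\subsubsection{2. Basis coefficient estimation}
Fix $\theta\in(0,1]$. Give slice $j$ the switching time $T_j=\theta x_j$ and the step size $a_j(s)\in(0,1]$ defined by
\begin{equation}\label{eq:step}
\frac1{a_j(s)}=1+c_je^{-s/2},\qquad c_j=\frac{(1-\theta)x_j}{2(1-e^{-T_j/2})},\qquad 0<s<T_j .
\end{equation}
A Poisson process on $(0,T_j)$ with intensity $\tau_j/a_j(s)$ has total mass $\tau_j(T_j+(1-\theta)x_j)=\lambda$. For $j\in\Gamma$, let $\Pi_j$ be such a process conditioned to be nonempty, drawn independently over $j$. For $j\notin\Gamma$, let $\Pi_j=\emptyset$.

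A clock $s$ runs \emph{down} from $T=\max_jT_j$ to $0$. Start from $\mb Z=\mb U^\top\mb F$. Between the points of the $\Pi_j$, the slices that have not yet switched pull $\mb Z$ toward the pilot:
\begin{equation}\label{eq:drift}
-\frac{d\mb Z}{ds}=\sum_{j:\,T_j\le s}\mb u_j(\mb f_j-\mb Z^\top\mb u_j)^\top .
\end{equation}
At a point $s\in\Pi_j$, take a relaxed Kaczmarz step with the observed slice:
\begin{equation}\label{eq:jump}
\mb Z\leftarrow\mb Z+\frac{a_j(s)}{\tau_j}\,\mb u_j(\mb y_j-\mb Z^\top\mb u_j)^\top .
\end{equation}
The value of $\mb Z$ at $s=0$ is the \emph{basic estimate}. Equation \eqref{eq:drift} is linear with piecewise constant coefficients, so it is solved by $l\times l$ matrix exponentials. Define $\hat{\mc Q}$ by $\mb S\hat{\mb Q}_{(2)}=\mb U\mb Z$, and put $\Eq=\mc H-\hat{\mc Q}\times_2\mb S$.

\subsubsection{3. Low-rank tensor completion}
Let $\alpha\in[0,1]$ and $\beta=1-\alpha$. We keep the BMTA objective
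\begin{equation}\label{eq:obj}
\alpha\|\hat{\mc Q}\times_2\mb S-\hat{\mc H}\|_F^2+\beta\|\mc C\times_2\mb\Lambda_\Omega-\hat{\mc H}\|_F^2,
\qquad \hat{\mc H}=(\hat{\mb X}_1,\hat{\mb X}_2,\hat{\mb X}_1)\cdot\hat{\mc G},
\end{equation}
and its alternating gradient steps on $\hat{\mc G}$, $\hat{\mb X}_1$, $\hat{\mb X}_2$, in this order. The initial factors are computed from
\[
\mc W=\alpha\,\hat{\mc Q}\times_2\mb S+\beta\,\mc C\times_2\mb\Lambda_\Omega ,
\]
as shown in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{BMTA with slice-wise switching}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} $\Omega$, $\mc C$, $\mb S$, an interpolation rule
\State {\bf Parameters:} $d_0$, $\theta$, $\alpha$, ranks $r_1$ and $r_2$
\State Generate $\Omega_0,\Gamma\subset\Omega$ and compute the pilot $\mb F$
\State Compute $\mb Z$ from \eqref{eq:drift} and \eqref{eq:jump}, and form $\hat{\mc Q}$ and $\mc W$
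\State Let $\hat{\mb X}_1^0$ hold $r_1$ leading left singular vectors of $[\mb W_{(1)},\mb W_{(3)}]$, and $\hat{\mb X}_2^0$ hold $r_2$ of $\mb W_{(2)}$
\State From any core $\hat{\mc G}^0$, take $t$ rounds of gradient steps on \eqref{eq:obj} with step size $\eta=1/2$
\State {\bf Output:} $\hat{\mc H}^t=(\hat{\mb X}_1^t,\hat{\mb X}_2^t,\hat{\mb X}_1^t)\cdot\hat{\mc G}^t$
\end{algorithmic}
\end{algorithm}

\section{Main Theorem and Analysis}

\subsection{Preliminaries}\label{sec:variants}
We use two variants of the second stage. The first gives sharp constants, and the second gives high confidence.

\subsubsection{The refined estimate}
Fix $\epsilon\in(0,1/4]$ and let $J=\{j:x_j<\epsilon^{-4}\}$. Let $\tilde{\mb Y}$ have rows $\tilde{\mb y}_j=\mb f_j$ for $j\in J$ and $\tilde{\mb y}_j=\mb y_j$ otherwise. In place of $\Gamma$, take independent Bernoulli sets $\Gamma_1,\Gamma_2$ of intensities $\lambda_1=(1-2\epsilon)\lambda$ and $\lambda_2=\epsilon\lambda$, and condition on $|\Gamma_1\cup\Gamma_2|\le d_1$. For $i=1,2$, put $\omega_{ij}=1$ if $j\in J$, and $\omega_{ij}=\mb 1\{j\in\Gamma_i\}/(1-e^{-\lambda_i})$ otherwise. Define the corrections
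\begin{equation}\label{eq:corr}
\Phi_i(\mb Z)=\mb Z+g(\mb M_i)\sum_j\omega_{ij}\mb u_j(\tilde{\mb y}_j-\mb Z^\top\mb u_j)^\top,
\qquad \mb M_i=\sum_j\omega_{ij}\mb u_j\mb u_j^\top,
\end{equation}
where $g(z)=2/\max\{z,2\}$ is applied to the eigenvalues. Run \eqref{eq:step}--\eqref{eq:jump} with $(\tilde{\mb Y},\Gamma_1,\lambda_1)$ in place of $(\mb Y,\Gamma,\lambda)$ and with $\theta=1-\epsilon$, setting $T_j=0$ and $\Pi_j=\emptyset$ for $j\in J$. If $\mb Z_0$ is the result, the refined estimate is $\mb Z=\Phi_1(\Phi_2(\mb Z_0))$.

\subsubsection{The median estimate}
Given $\delta\in(0,1)$, let $k=\lceil8\log(1/\delta)\rceil$. Compute $k$ basic estimates from the same pilot and from independent sets, each with budget $\lfloor d_1/k\rfloor$ in place of $d_1$. Around each estimate, take the smallest Frobenius ball containing more than $k/2$ of them. Return a center of least radius. This selection rule is due to Nemirovski and Yudin; see \cite{hsu}.

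\subsection{Main result}
Let $\Delta=\|\mb Z-\mb Z_*\|_F$. This is the distance between $\hat{\mc Q}\times_2\mb S$ and the best basis approximation of the whole tensor.

\begin{theorem}\label{thm:main}
Let $\mc H$ satisfy \eqref{eq:model}, and let the basis and the interpolation rule be arbitrary. For each of the three estimates, every $\alpha\in[0,1]$ and all $t\ge1$,
\begin{equation}\label{eq:main}
\|\hat{\mc H}^t-\mc H\|_F=\|\alpha\Eq+\beta\Ec\|_F\le\|\alpha\Es+\beta\Ec\|_F+\alpha\Delta .
\end{equation}
For $\alpha=1$ we have $\|\hat{\mc H}^t-\mc H\|_F^2=\|\Es\|_F^2+\Delta^2$. The term $\Delta$ is bounded as follows.

(i) For $\theta\in(0,1)$, the basic estimate satisfies
\begin{equation}\label{eq:basic}
\EE[\Delta^2\mid\Omega_0]\le2\sum_{j=1}^n\left[\frac{\min\{\theta,4/x_j\}}{1-\theta}\,\|\mb b_j\|^2+(1-p)^{\theta/\tau_j}\|\mb e_j\|^2\right].
\end{equation}
If $\Es=0$, this also holds for $\theta=1$, with the first term omitted.

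(ii) For every $\gamma\in(0,1)$ there are $\epsilon$ and $C_\gamma$, depending only on $\gamma$, such that for $C_\gamma\le d_1\le(1-\gamma)n$ the refined estimate satisfies
\begin{equation}\label{eq:sharp}
\EE[\Delta^2\mid\Omega_0]\le\sum_{j=1}^n\left[(1+\gamma)\frac{1-p}{p}\,\tau_j\|\mb b_j\|^2+C_\gamma(1-p)^{(1-\gamma)/\tau_j}\|\mb e_j\|^2\right].
\end{equation}

(iii) Let $k\le d_1$ and $x_j'=\lfloor d_1/k\rfloor/(n\tau_j)$. With probability at least $1-\delta$, the median estimate with $\theta=1/2$ satisfies
\[
\Delta^2\le72\sum_{j=1}^n\left[\min\{1,8/x_j'\}\|\mb b_j\|^2+e^{-x_j'/2}\|\mb e_j\|^2\right].
\]
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. For the converse, call $\mb S$ a \emph{block basis} if its columns are the indicators of a partition of $[n]$. A slice in a block of size $k$ has $\tau_j=1/k$. We consider the case $d_0=0$ of Theorem~\ref{thm:main}, in which $\mb e_j=\mb y_j$ and $p=d/n$.

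\begin{theorem}\label{thm:lower}
Let $\mb S$ be a block basis. Suppose that some estimator, possibly nonlinear and randomized, satisfies $\EE\Delta^2\le\sum_j(v_j\|\mb b_j\|^2+w_j\|\mb y_j\|^2)$ for all tensors \eqref{eq:model} with $r_1=r_2=1$, where $v_j,w_j\ge0$. Let $v$ and $w$ be the averages of these weights over a block of size $k$. Then
\[
w\ge\binom{n-k}{d}\Big/\binom nd,\qquad v+2w\ge\frac{1-p}{1+pk}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\subsection{Discussion}

\subsubsection{Comparison with the BMTA guarantee}
Theorem 1 of \cite{chae} assumes that the initial factors lie within $\epsilon_1\sigma_{\min}(\mc H)$ of the true ones, and that $d$ is at least of order
\[
\frac{n^2l}{nl+\epsilon_2\delta(n-1)}\ \ge\ \frac{nl}{l+1}\ \ge\ \frac n2 .
\]
Its proof uses \cite[Lemma 3]{chae}, which also assumes a lower bound on the smallest singular value of the sampled rows of $\mb U$. The conclusion is a geometrically decaying term plus $C(\epsilon_1+\|\alpha\Eq+\beta\Ec\|_F)$. There $\hat{\mc Q}$ is the least-squares estimate, and $C$ depends on the spectrum of $\mc H$. In \eqref{eq:main}, the decaying term and $\epsilon_1$ are absent and $C=1$. This part is elementary (Lemma~\ref{lem:tucker}). The main contribution is the bound on $\Delta$, which holds for every basis and sample size.

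\subsubsection{Interpreting the error}
The number $x_j\approx p/\tau_j$ measures how heavily slice $j$ is sampled relative to its leverage. If $x_j$ is large, the basis prior removes almost all the interpolation error of that slice. If $x_j$ is small, the slice costs at most a constant times its own two errors, and the weights of the other slices are unaffected. Table~\ref{tab} compares this with earlier methods. The Kaczmarz row is \cite[Theorem 2]{egw} applied to $\mb U$ and started at $\mb U^\top\mb F$, after thinning the uniform sample to a leverage-score sample.

\begin{table}[t]
\caption{Weights in bounds on $\Delta^2$ under uniform sampling, for $p\le1/2$ and up to constant factors. Here $\tau_{\max}=\max_j\tau_j$. The first row holds with constant probability.}
\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
Method & Weight of $\|\mb b_j\|^2$ & Weight of $\|\mb e_j\|^2$ & Condition\\
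\midrule
Least squares \cite{dmms,cdl} & $\tau_j/p$ & $0$ & $p\gtrsim\tau_{\max}\log 2l$\\
Difference estimator \cite{cassel} & $0$ & $\tau_j/p$ & none\\
Tail-averaged Kaczmarz \cite{egw} & $\tau_{\max}/p$ & $e^{-cp/\tau_{\max}}$ & $p\gtrsim\tau_{\max}$\\
Theorem~\ref{thm:main}(i), fixed $\theta<1$ & $\min\{1,\tau_j/p\}$ & $e^{-\theta p/\tau_j}$ & none\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Optimality of the weights}
In Theorem~\ref{thm:lower}, let $k=o(n)$ and $pk\to\infty$, with $p$ bounded away from one. Then
\[
w\ge\Big(1-\frac{d}{n-k+1}\Big)^k=(1-p)^{(1+o(1))/\tau_j}.
\]
Moreover, every bound with $w=o(\tau_j/p)$ has $v\ge(1-o(1))\tau_j(1-p)/p$. Hence, in \eqref{eq:sharp}, $1-\gamma$ cannot be replaced by a constant above one, and $1+\gamma$ cannot be replaced by a constant below one. This is optimality among bounds that hold for all bases and depend on the leverage scores. A particular basis may allow better bounds. The constant $C_\gamma$ from our proof is large, so \eqref{eq:basic} is the more useful bound at moderate sizes.

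\subsubsection{Why least squares must be replaced}
Take $\mb S=(1,\xi,\dots,\xi)^\top$ and scalar slices $\mb Y=(0,1,\dots,1)^\top$. With probability $1-d/n$ the first slice is missed, and least squares predicts $1/\xi$ there. As $\xi\to0$ its error diverges, while $\Es$ and the interpolation errors stay bounded. Thus the original coefficient step satisfies no bound of the form \eqref{eq:basic} for any $d<n$.

\section{Proof and Key Lemmas for Main Result}\label{sec:proof}

Lemmas~\ref{lem:energy} and~\ref{lem:refined} bound $\Delta$ when the Bernoulli sets are not conditioned on their size. In both, $\mb Y$ and $\mb F$ are arbitrary fixed matrices of the same size with $n$ rows. Lemma~\ref{lem:coupling} passes to a sample of fixed size, and Lemma~\ref{lem:tucker} handles the Tucker stage.

\begin{lemma}\label{lem:energy}
Let $\Gamma$ be an unconditioned Bernoulli set of intensity $\lambda>0$, let $x_j=\lambda/\tau_j$, and let $J\subset[n]$. Run \eqref{eq:step}--\eqref{eq:jump} with $\theta\in(0,1)$, setting $T_j=0$ and $\Pi_j=\emptyset$ for $j\in J$. Then
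\[
\EE\Delta^2\le\sum_{j\notin J}\left[\frac{\min\{\theta,4/x_j\}}{1-\theta}\|\mb b_j\|^2+e^{-\theta x_j}\|\mb e_j\|^2\right]+\sum_{j\in J}\|\mb e_j\|^2 .
\]
If $\mb B=\mb0$, this also holds for $\theta=1$, with the terms in $\mb b_j$ omitted.
\end{lemma}
The proof is in Appendix~\ref{app:energy}.

\noindent{\bf Remark.} For an exact basis model and independent sampling at rate $p$, the lemma gives
$\EE\Delta^2\le\sum_j(1-p)^{1/\tau_j}\|\mb e_j\|^2$.
For a block basis, $(1-p)^{1/\tau_j}$ is exactly the probability of missing the block of slice $j$. So in this case block bases are least favorable, with no loss in the constant.

\begin{lemma}\label{lem:refined}
If $\Gamma_1$ and $\Gamma_2$ are unconditioned, the refined estimate satisfies
\[
(\EE\Delta^2)^{1/2}\le\left(\sqrt{\frac{\lambda}{e^{\lambda_1}-1}}+4\epsilon\right)V_b+3\exp(\epsilon^{-4}/2)\,V_e,
\]
where $V_b^2=\sum_j\|\mb b_j\|^2/x_j$ and $V_e^2=\sum_je^{-(1-3\epsilon)x_j}\|\mb e_j\|^2$.
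\end{lemma}
The proof is in Appendix~\ref{app:refined}.

\noindent{\bf Remark.} Each of the two sharp weights needs almost the whole budget, so $\Gamma_1$ is used twice. The small independent set $\Gamma_2$ separates these two uses, and the clipping function $g$ controls the remaining dependence.

\begin{lemma}\label{lem:coupling}
Let $(A_0,\dots,A_k)$ be random subsets of $[n]$ whose joint law is invariant under permutations of $[n]$, with $|\bigcup_iA_i|\le d$ almost surely. Given a uniform set $\Omega$ of size $d$, one can generate subsets of $\Omega$ with this joint law.
\end{lemma}

\begin{lemma}\label{lem:tucker}
If $\mc H$ satisfies \eqref{eq:model} and $\mb Z=\mb A\mb Y$ for some matrix $\mb A$, then $\hat{\mc H}^t=\mc W$ for all $t\ge1$.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:short}.

\noindent{\bf Remark.} Lemma~\ref{lem:tucker} combines the exactness of the higher-order singular value decomposition \cite{hosvd} with the observation that both priors act only on the second mode.

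\smallskip
\noindent{\bf Proof of Theorem~\ref{thm:main}.}
For each estimate, the auxiliary sets have a permutation-invariant law and a union of size at most $d$. By Lemma~\ref{lem:coupling}, they can be generated inside $\Omega$. The basic and refined estimates have the form $\mb A\mb Y$, and the median estimate is one of several basic estimates. Lemma~\ref{lem:tucker} therefore gives $\mc H-\hat{\mc H}^t=\alpha\Eq+\beta\Ec$. The mode-2 unfolding of $\Eq$ is the orthogonal sum $\mb B+\mb U(\mb Z_*-\mb Z)$. This proves \eqref{eq:main} and the identity for $\alpha=1$.

Now condition on $\Omega_0$, which fixes $\mb F$. Conditioning on an event of probability $\pi$ multiplies the mean of a nonnegative variable by at most $1/\pi$.

(i) Before conditioning, $|\Gamma|$ is binomial with integer mean $d_1$. Such a mean is a median \cite{jogdeo}, so $\PP(|\Gamma|\le d_1)\ge1/2$. Lemma~\ref{lem:energy} with $J=\emptyset$ gives \eqref{eq:basic}.

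(ii) Before conditioning, $\Gamma_1\cup\Gamma_2$ contains each index independently with probability $p'=1-e^{-(1-\epsilon)\lambda}$. We have $p-p'=(1-p)(e^{\epsilon\lambda}-1)\ge\gamma\epsilon p$. By Chebyshev's inequality,
\[
\PP(|\Gamma_1\cup\Gamma_2|>d_1)\le\frac1{\gamma^2\epsilon^2d_1}\le\epsilon
\qquad\text{if } d_1\ge\gamma^{-2}\epsilon^{-3}.
\]
Let $\psi(z)=z/(e^z-1)$, with $\psi(0)=1$. Squaring the bound of Lemma~\ref{lem:refined} and using Young's inequality gives
\[
\EE[\Delta^2\mid\Omega_0]\le\frac{1+\epsilon}{1-\epsilon}\left(\sqrt{\frac{\psi((1-2\epsilon)\lambda)}{1-2\epsilon}}+4\epsilon\right)^2V_b^2
+\frac{9(1+1/\epsilon)\exp(\epsilon^{-4})}{1-\epsilon}V_e^2 .
\]
The function $\psi$ is continuous and positive on $[0,\log(1/\gamma)]$, and this interval contains $\lambda$. So there is $\epsilon\le\min\{\gamma/3,1/4\}$, depending only on $\gamma$, for which the coefficient of $V_b^2$ is at most $(1+\gamma)\psi(\lambda)$. Since $\psi(\lambda)/x_j=\tau_j(1-p)/p$, we obtain \eqref{eq:sharp}.

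(iii) Let $\Sigma$ be the sum in the statement and $\varrho=\sqrt{8\Sigma}$. By (i) and Markov's inequality, each of the $k$ estimates lies within $\varrho$ of $\mb Z_*$ with probability at least $3/4$. They are independent given $\Omega_0$. By Hoeffding's inequality, more than half of them lie within $\varrho$ of $\mb Z_*$, except with probability $e^{-k/8}\le\delta$. In that case the selected ball has radius at most $2\varrho$ and contains one of these estimates. Hence $\Delta\le3\varrho$. \qed

\section{Applications}

\subsection{Relative error}
A simple rescaling removes the additive term from \eqref{eq:basic}. This gives a conclusion of the type obtained in the proof of \cite[Lemma 3]{chae}, without assuming an embedding.

\begin{corollary}\label{cor:rel}
Let $d_0=0$ and $\theta=1/2$, and write the basic estimate as $\mb A\mb Y$, where $\mb A$ is the linear map defined by \eqref{eq:drift} and \eqref{eq:jump}. Replace it by $\mb Z=(\mb A\mb U)^{-1}\mb A\mb Y$ whenever $\|\mb I-\mb A\mb U\|_F\le1/2$. Then \eqref{eq:main} holds, and with probability at least $1-\delta-8\sum_j\tau_je^{-x_j/2}$,
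\[
\Delta^2\le\frac{72n}{\delta d}\sum_j\tau_j\|\mb b_j\|^2 .
\]
\end{corollary}

\begin{proof}
The proof of \eqref{eq:basic} applies to any matrix with $n$ rows, and $\mb A$ does not depend on that matrix. Applying it to $\mb U$ and to $\mb B$, and using $e^{-x/2}\le1/x$, gives
\[
\EE\|\mb I-\mb A\mb U\|_F^2\le2\sum_j\tau_je^{-x_j/2},\qquad
\EE\|\mb A\mb B\|_F^2\le18\sum_j\|\mb b_j\|^2/x_j .
\]
If $\|\mb I-\mb A\mb U\|_F\le1/2$, then $\Delta=\|(\mb A\mb U)^{-1}\mb A\mb B\|_F\le2\|\mb A\mb B\|_F$. Apply Markov's inequality twice and use $x_j\ge d/(n\tau_j)$. Lemma~\ref{lem:tucker} again gives \eqref{eq:main}.
\end{proof}

In particular, $\|\Eq\|_F^2\le(1+\epsilon_2)\|\Es\|_F^2$ with probability at least $1-2\delta$ as soon as
\[
d\ge\mu l\max\{2\log(8l/\delta),\,72/(\epsilon_2\delta)\}.
\]
Thus Theorem~\ref{thm:main} recovers the classical coherence-based sample size \cite{dmms,cdl}. The orthonormal discrete cosine transform (DCT) basis has entries of size at most $\sqrt{2/n}$. It has $\mu\le2$, so its sample size does not depend on $n$.

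\subsection{Lipschitz trajectories}
We next quantify the benefit of combining the priors. Call $\mc H$ \emph{$L$-Lipschitz} if $\|\mb y_i-\mb y_j\|\le L|i-j|/n$ for all $i,j$. The \emph{Legendre basis} spans the polynomials of degree less than $l$ on the grid $1,\dots,n$.

\begin{theorem}\label{thm:rates}
Let $\mc H$ satisfy \eqref{eq:model} and be $L$-Lipschitz, and let $2\le d\le n$. Use the basic estimate with the nearest-slice rule, $d_0=\lfloor d/2\rfloor$, $\theta=1/2$ and $\alpha=1$. Then, for $t\ge1$,
\[
\frac1n\EE\|\hat{\mc H}^t-\mc H\|_F^2\le\frac3n\|\Es\|_F^2+\frac{36L^2}{d^2}\times
\begin{cases}
2l/d&\text{for every basis},\\
4096\,l^2/d^2&\text{for the Legendre basis},\\
e^{-d/(8l)}&\text{for the DCT basis}.
\end{cases}
\]
Conversely, let $l\le d\le n/2$ and $K\ge1$. There is an absolute constant $c>0$ such that every estimator $\hat{\mc H}$ satisfies
\[
\sup_{\mc H}\frac1n\Big(\EE\|\hat{\mc H}-\mc H\|_F^2-K\|\Es\|_F^2\Big)\ge
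\begin{cases}
cL^2l/d^3&\text{for a basis depending only on }n,l,d,\\
cL^2l^2/(Kd^4)&\text{for the Legendre basis, if }d\le l^2/(768K).
\end{cases}
\]
The supremum is over $L$-Lipschitz tensors \eqref{eq:model} with $r_1=r_2=1$.
\end{theorem}

The proof is in Appendix~\ref{app:rates}. Interpolation alone gives the rate $L^2/d^2$, and the difference estimator gives the remainder $L^2l/d^3$. For the Legendre basis on a fine grid with $l\ll d\ll l^2$, the coherence conditions in Table~\ref{tab} fail. In this range, Theorem~\ref{thm:rates} gains a further factor $l/d$ and shows that no larger gain is possible.

\section{Conclusions}
We modified BMTA so that it has a guarantee for every basis and every sample size, without an assumption on the initial point. Each slice enters the bound through its own leverage score, with an optimal constant for the basis mismatch and an optimal exponent for the interpolation error. For Lipschitz trajectories, this yields the optimal remainder for the Legendre basis below the stability threshold of least squares. The results are theoretical, and the modified algorithm has not been tested numerically.

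\appendices

\section{Technical Preliminaries}
The next lemma uses the classical difference equation of the discrete Chebyshev polynomials.

\begin{lemma}\label{lem:poly}
Let $\mc P\subset\RR^n$ be the span of the Legendre basis, and put $D(\mb y)=\sum_{j=1}^{n-1}j(n-j)(y_{j+1}-y_j)^2$. Then $\operatorname{dist}^2(\mb y,\mc P)\le D(\mb y)/l^2$ for all $\mb y\in\RR^n$. Moreover, $\tau_j=\tau_{n+1-j}\le8l/\sqrt{nj}$ for $j\le(n+1)/2$.
\end{lemma}

\begin{proof}
The symmetric matrix of the form $D$ maps $\mb y$ to the vector with entries
\[
(j-1)(n-j+1)(y_j-y_{j-1})-j(n-j)(y_{j+1}-y_j),
\]
in which the coefficients of $y_0$ and $y_{n+1}$ vanish. It maps $j^k$ to $k(k+1)j^k$ plus terms of lower degree. Its eigenvectors are therefore the orthogonal polynomials of the grid, with eigenvalues $k(k+1)$ for $0\le k<n$. This proves the first claim, and shows that $D(\mb y)\le l^2\|\mb y\|^2$ on $\mc P$.

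We have $\tau_j=\max\{y_j^2:\mb y\in\mc P,\|\mb y\|=1\}$, and reflection gives $\tau_j=\tau_{n+1-j}$. Fix a unit vector $\mb y\in\mc P$ and $j\le(n+1)/2$, and let $h=\lfloor3n/4\rfloor+1$. The window $\{j,\dots,h\}$ has at least $n/4$ points, so $y_i^2\le4/n$ at one of them. Also, $i(n-i)\ge jn/4$ for $j\le i<h$. By the Cauchy--Schwarz inequality,
\[
y_j^2\le\frac4n+\sum_{i=j}^{h-1}|y_{i+1}-y_i|\,|y_{i+1}+y_i|\le\frac4n+2\sqrt{\frac{4l^2}{jn}}\le\frac{8l}{\sqrt{nj}} .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}
The calculation for one jump is the usual one for Kaczmarz steps \cite{sv,nsw}. Related devices appear in \cite{even}, which places stochastic steps at Poisson times, and in \cite{egw}, which combines Kaczmarz steps with deterministic ones.

Slices with $\tau_j=0$ contribute neither to $\mb Z$ nor to $\mb Z_*$, so we delete them. A Poisson process of mass $\lambda$ is nonempty with probability $1-e^{-\lambda}=\PP(j\in\Gamma)$. Hence the $\Pi_j$, $j\notin J$, are independent Poisson processes with intensities $\tau_j/a_j(s)$.

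Put $\mb D=\mb Z_*-\mb Z$ and $\mb h_j=\mb D^\top\mb u_j$. Then
\[
\mb y_j-\mb Z^\top\mb u_j=\mb h_j+\mb b_j,\qquad
\mb f_j-\mb Z^\top\mb u_j=\mb h_j+\mb b_j-\mb e_j .
\]
Since $\mb U^\top\mb U=\mb I$ and $\mb U^\top\mb B=\mb0$,
\begin{equation}\label{eq:orth}
\sum_j\|\mb h_j\|^2=\|\mb D\|_F^2,\qquad \sum_j\langle\mb h_j,\mb b_j\rangle=0 .
\end{equation}
A jump \eqref{eq:jump} changes $\|\mb D\|_F^2$ by
\[
\frac{a_j}{\tau_j}\Big(-2\langle\mb h_j,\mb h_j+\mb b_j\rangle+a_j\|\mb h_j+\mb b_j\|^2\Big),
\]
and occurs at rate $\tau_j/a_j$ while $s<T_j$. As $s$ decreases, the flow \eqref{eq:drift} changes $\|\mb D\|_F^2$ at rate $-2\sum_{j:T_j\le s}\langle\mb h_j,\mb h_j+\mb b_j-\mb e_j\rangle$.

The linear parts of the jumps and of the flow are nonexpansive. Hence $\sup_s\|\mb D(s)\|_F\le C(1+\sum_j|\Pi_j|)$ for a deterministic $C$, and all moments are finite. By the compensation formula for Poisson processes, $\varphi(s)=\EE\|\mb D(s)\|_F^2$ is absolutely continuous, and $-\varphi'$ is the expected rate of change from the flow and the jumps. By \eqref{eq:orth}, for almost every $s$,
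\begin{equation}\label{eq:gen}
-\varphi'(s)=-2\varphi(s)+\EE\Bigg[\sum_{j:\,T_j>s}a_j\|\mb h_j+\mb b_j\|^2+\sum_{j:\,T_j\le s}2\langle\mb h_j,\mb e_j\rangle\Bigg].
\end{equation}
Convexity of the squared norm and \eqref{eq:step} give
\begin{equation}\label{eq:young}
a_j\|\mb h_j+\mb b_j\|^2\le\|\mb h_j\|^2+\frac{a_j}{1-a_j}\|\mb b_j\|^2=\|\mb h_j\|^2+\frac{e^{s/2}}{c_j}\|\mb b_j\|^2 .
\end{equation}
Also, $2\langle\mb h_j,\mb e_j\rangle\le\|\mb h_j\|^2+\|\mb e_j\|^2$. Each slice appears in exactly one sum in \eqref{eq:gen}, so
\[
-\varphi'(s)\le-\varphi(s)+\sum_{j:\,T_j>s}\frac{e^{s/2}}{c_j}\|\mb b_j\|^2+\sum_{j:\,T_j\le s}\|\mb e_j\|^2 .
\]
Multiply by $e^{-s}$ and integrate over $[0,T]$:
\[
\varphi(0)\le e^{-T}\varphi(T)+\sum_{j\notin J}\frac{2(1-e^{-T_j/2})}{c_j}\|\mb b_j\|^2+\sum_j(e^{-T_j}-e^{-T})\|\mb e_j\|^2 .
\]
Since $\varphi(T)=\|\mb U^\top(\mb Y-\mb F)\|_F^2\le\sum_j\|\mb e_j\|^2$, the total weight of $\|\mb e_j\|^2$ is at most $e^{-T_j}$. For $j\notin J$, the weight of $\|\mb b_j\|^2$ is
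\[
\frac{4(1-e^{-\theta x_j/2})^2}{(1-\theta)x_j}\le\frac{\min\{\theta,4/x_j\}}{1-\theta}.
\]
Here we used $(1-e^{-z})^2=(\int_0^ze^{-s}ds)^2\le\min\{1,z/2\}$.

If $\mb B=\mb0$ and $\theta=1$, then $a_j=1$ and the left side of \eqref{eq:young} equals $\|\mb h_j\|^2$. The same argument applies without the terms in $\mb b_j$. \qed

\section{Proof of Lemma~\ref{lem:refined}}\label{app:refined}
Write $\|\mb X\|_{L^2}=(\EE\|\mb X\|_F^2)^{1/2}$. Let $\tilde{\mb Z}_*$ and $\tilde{\mb B}$ be the best coefficients and the mismatch of $\tilde{\mb Y}$. Put
\[
V^2=\sum_{j\notin J}\frac{\|\tilde{\mb b}_j\|^2}{x_j},\qquad \nu_i=\frac1{e^{\lambda_i}-1}\le\frac1{\lambda_i}.
\]
Thus $\lambda\nu_1\le2$ and $\lambda\nu_2\le1/\epsilon$.

\subsubsection{One correction}
From \eqref{eq:corr},
\[
\tilde{\mb Z}_*-\Phi_i(\mb Z)=\mb R_i(\tilde{\mb Z}_*-\mb Z)-\mb N_i,\qquad
\mb R_i=\mb I-g(\mb M_i)\mb M_i,\qquad
\mb N_i=g(\mb M_i)\sum_{j\notin J}(\omega_{ij}-1)\mb u_j\tilde{\mb b}_j^\top,
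\]
where we used $\mb U^\top\tilde{\mb B}=\mb0$. For $z\ge0$ we have $0<g(z)\le1$ and $|1-zg(z)|\le\min\{1,|1-z|\}$. Therefore $\|\mb R_i\|\le1$ and $\mb R_i^2\preceq(\mb I-\mb M_i)^2$.

For $j\notin J$, the variables $\omega_{ij}-1$ are independent and centered with variance $\nu_i$, and $\tau_j\le\lambda\epsilon^4$. Moreover, $\mb M_i-\mb I=\sum_{j\notin J}(\omega_{ij}-1)\mb u_j\mb u_j^\top$. For every square-integrable $\mb D$ independent of $\Gamma_i$, it follows that
\begin{equation}\label{eq:one}
\|\mb R_i\mb D\|_{L^2}^2\le\nu_i\sum_{j\notin J}\tau_j\,\EE\|\mb D^\top\mb u_j\|^2\le\lambda\nu_i\epsilon^4\|\mb D\|_{L^2}^2,
\qquad \|\mb N_i\|_{L^2}^2\le\lambda\nu_iV^2 .
\end{equation}

\subsubsection{Two corrections}
Let $\mb D_0=\tilde{\mb Z}_*-\mb Z_0$. The rows of $\tilde{\mb Y}-\mb F$ vanish on $J$, and $\lambda_1/\tau_j=(1-2\epsilon)x_j\ge x_j/2$. Lemma~\ref{lem:energy} gives $\|\mb D_0\|_{L^2}^2\le8V^2/\epsilon+V_e^2$. We have
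\[
\tilde{\mb Z}_*-\mb Z=\mb R_1\mb R_2\mb D_0-\mb R_1\mb N_2-\mb N_1 .
\]
For the first term, use $\|\mb R_1\|\le1$ and then the independence of $\mb D_0$ from $\Gamma_2$. For the second, use the independence of $\mb N_2$ from $\Gamma_1$. By \eqref{eq:one},
\[
\|\mb R_1\mb R_2\mb D_0\|_{L^2}\le\epsilon^{3/2}\|\mb D_0\|_{L^2}\le3\epsilon V+V_e,\qquad
\|\mb R_1\mb N_2\|_{L^2}\le\sqrt2\,\epsilon^{3/2}V\le\epsilon V .
\]
Consequently,
\begin{equation}\label{eq:two}
\|\tilde{\mb Z}_*-\mb Z\|_{L^2}\le(\sqrt{\lambda\nu_1}+4\epsilon)V+V_e .
\end{equation}

\subsubsection{Return to $\mb Y$}
Let $h=\|\mb Y-\tilde{\mb Y}\|_F$. Then $h^2=\sum_{j\in J}\|\mb e_j\|^2\le\exp(\epsilon^{-4})V_e^2$. Orthogonal projections do not increase norms, so $\|\tilde{\mb Z}_*-\mb Z_*\|_F\le h$ and $\|\tilde{\mb B}-\mb B\|_F\le h$. The latter gives $V\le V_b+\epsilon^2h$. Since $(\sqrt{\lambda\nu_1}+4\epsilon)\epsilon^2\le1$, inequality \eqref{eq:two} yields
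\[
\|\mb Z_*-\mb Z\|_{L^2}\le(\sqrt{\lambda\nu_1}+4\epsilon)V_b+V_e+2h .
\]
The bound on $h$ completes the proof. \qed

\section{Proofs of Lemmas~\ref{lem:coupling} and~\ref{lem:tucker}}\label{app:short}

\noindent\emph{Proof of Lemma~\ref{lem:coupling}.}
Draw a copy $(A_0',\dots,A_k')$ independently of $\Omega$, and map its union into $\Omega$ by a uniformly random injection. Given the copy, this is a uniformly random injection into $[n]$, because $\Omega$ is uniform. The images therefore have the law of the copy relabeled by an independent uniform permutation. By invariance, this is the required law. \qed

\smallskip
\noindent\emph{Proof of Lemma~\ref{lem:tucker}.}
We have $\mb W_{(2)}=\alpha\mb U\mb A\mb Y+\beta\mb\Lambda_\Omega\mb Y_\Omega=\mb N\mb Y$ for some $n\times n$ matrix $\mb N$. Thus $\mc W=(\mb X_1,\mb N\mb X_2,\mb X_1)\cdot\mc G$. Its mode-1 and mode-3 fibers together span a space of dimension at most $r_1$, so they lie in the range of $\hat{\mb X}_1^0$. Likewise, its mode-2 fibers lie in the range of $\hat{\mb X}_2^0$. Hence
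\[
\mc W=(\hat{\mb X}_1^0,\hat{\mb X}_2^0,\hat{\mb X}_1^0)\cdot\mc G_W,\qquad
\mc G_W=\big((\hat{\mb X}_1^0)^\top,(\hat{\mb X}_2^0)^\top,(\hat{\mb X}_1^0)^\top\big)\cdot\mc W .
\]
The objective \eqref{eq:obj} equals $\|\hat{\mc H}-\mc W\|_F^2$ plus a constant. The initial factors are orthonormal, so the initial gradient in the core is $2(\hat{\mc G}^0-\mc G_W)$. The first core step with $\eta=1/2$ gives $\hat{\mc G}^1=\mc G_W$. The model then equals $\mc W$, and all later gradients vanish. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Take $\mc H(:,j,:)=y_j\mb q\mb q^\top$ for a fixed unit vector $\mb q$. Projecting onto $\mb q\mb q^\top$ does not increase the error, so we may treat the slices as scalars. Let $\mb U$ consist of the normalized block indicators, and let $y_j=0$ outside the given block. The coefficient of this block is $k^{-1/2}\sum_jy_j$.

First, let all $y_j$ in the block equal one random sign. Then $\mb B=\mb0$, and the assumed bound is $kw$. If $\Omega$ misses the block, the data are independent of the sign, and the conditional mean squared error is at least $k$. This event has probability $\binom{n-k}{d}/\binom nd$, which proves the first inequality.

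For the second, we use the Gaussian block prior that also appears in \cite[Appendix B]{egw}. Let $y_j=\xi_0+\xi_j$ in the block, with independent standard normal variables. Then $\EE y_j^2=2$ and $\EE b_j^2=1-1/k$. The assumed bound has mean at most $k(v+2w)$. If $N$ slices of the block are observed, the posterior variance of $\xi_0$ is $1/(1+N)$. The posterior variance of the coefficient is therefore
\[
\frac1k\left(\frac{(k-N)^2}{1+N}+k-N\right)=\frac{k+1}{k}\cdot\frac{k-N}{1+N}\ge\frac{k-N}{1+N}.
\]
The last expression is convex in $N$, and $\EE N=pk$. Jensen's inequality gives $k(v+2w)\ge k(1-p)/(1+pk)$. \qed

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

\subsubsection{Upper bounds}
Let $\rho_j$ be the distance from $j$ to $\Omega_0$, and put $a=d_0/n$. For $1\le i\le n$, at least $i$ indices lie within distance $i-1$ of $j$. Hence $\PP(\rho_j\ge i)\le e^{-ai}$, and
\[
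\EE\rho_j^2\le\sum_{i\ge1}2ie^{-ai}=\frac{2}{(2\sinh(a/2))^2}\le\frac2{a^2}.
\]
Since $\|\mb e_j\|\le L\rho_j/n$ and $d_0\ge d/3$, we get $\EE\|\mb e_j\|^2\le18L^2/d^2$. Theorem~\ref{thm:main}(i) now gives
\[
\EE\|\hat{\mc H}^t-\mc H\|_F^2\le3\|\Es\|_F^2+\frac{36L^2}{d^2}\sum_je^{-x_j/2},\qquad x_j\ge\frac{d}{2n\tau_j}.
\]
For every basis, $\sum_je^{-x_j/2}\le\sum_j1/x_j\le2nl/d$. For the DCT basis, $\tau_j\le2l/n$, so $x_j\ge d/(4l)$. For the Legendre basis, Lemma~\ref{lem:poly} gives
\[
\sum_je^{-x_j/2}\le2\int_0^\infty\exp\Big(-\frac{d\sqrt{z/n}}{32l}\Big)dz=\frac{4096\,nl^2}{d^2}.
\]

\subsubsection{Lower bounds}
We use scalar slices as in Appendix~\ref{app:lower}. Let $k=\lfloor n/(2d)\rfloor\ge n/(4d)$ and $\sigma=L/(2n)$. On each of the first $N$ consecutive blocks of length $k$, let $\mb y$ equal the tent
\[
\sigma\min\{i,k+1-i\},\qquad 1\le i\le k,
\]
multiplied by an independent random sign. Let $\mb y$ vanish elsewhere. Consecutive entries differ by at most $2\sigma$, so the tensor is $L$-Lipschitz. Comparison with $\int_0^k\min\{z,k-z\}^2dz$ shows that
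\begin{equation}\label{eq:tent}
\|\mb y\|^2\ge\sigma^2Nk^3/12 .
\end{equation}
Each block is missed with probability at least $1-kd/n\ge1/2$, and its sign is then independent of the data. Averaged over the signs, every estimator therefore has mean squared error at least $\|\mb y\|^2/2$.

For the first bound, take $N=l$, so that $Nk\le n$, and let the $l$ tents be the basis. Then $\Es=0$, and \eqref{eq:tent} gives $\|\mb y\|^2/2\ge cnL^2l/d^3$.

For the Legendre basis, take $N=\lfloor l^2k/(192Kn)\rfloor$. The condition $d\le l^2/(768K)$ gives $N\ge1$, and hence $N\ge l^2k/(384Kn)$. The condition $l\le d$ gives $Nk\le n$. For every choice of signs, $D(\mb y)\le4\sigma^2n(Nk)^2$. By Lemma~\ref{lem:poly} and \eqref{eq:tent},
\[
K\|\Es\|_F^2\le\frac{48KnN}{l^2k}\|\mb y\|^2\le\frac14\|\mb y\|^2 .
\]
So, for some choice of signs,
\[
\EE\|\hat{\mc H}-\mc H\|_F^2-K\|\Es\|_F^2\ge\frac14\|\mb y\|^2\ge\frac{\sigma^2l^2k^4}{48\cdot384\,Kn}\ge\frac{cnL^2l^2}{Kd^4}.
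\]
This completes the proof. \qed

\end{document}
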